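# Asymptotics of Information-Maximizing Design in Nonsmooth and Noncompact Models

Claude

*Autonomous unpublished manuscript*

**We study the rule that presents, on each trial, the input whose output is most informative about an unknown parameter. Theorems of Paninski and Kujala state that the posterior becomes gaussian with the D-optimal covariance. They assume a compact parameter space, bounded scores, twice differentiable log likelihoods, and a continuous prior density. We remove all four assumptions. Locally we require only a Lipschitz bound in Hellinger distance, a separation condition, and a nonsingular optimal Fisher matrix. Globally we require a sublinear bound on information growth, which for Lipschitz models on $\mathbb R^d$ follows from a logarithmic moment of the prior. Convergence holds on average over the absolutely continuous part of the prior. Under additional Hölder and moment conditions it holds at almost every parameter, with a polynomial rate. For bounded, uniformly identifiable Lipschitz models with bounded prior density, the rule also comes within $o(1)$ nats of the best design planned for the whole experiment. An example shows that exceptional parameters can occur even under Paninski's assumptions.**

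## 1 Introduction

An experimenter who controls the input to a noisy system can let the data in hand decide what to present next. Suppose the system is described by a parameter $\theta\in\Theta$ with prior $p_0$, and that an input $x\in X$ produces an output $y$ with density $p(y|x,\theta)$. After $t$ trials the data are $D_t=(x_i,y_i)_{i\le t}$ and the posterior is $p_t$. Following Lindley (1956) and MacKay (1992), one chooses the next input to maximize $I(p_t,x)$, where

$$I(\nu,x)=\int D_{KL}\Big(p(\cdot|x,\theta)\,\Big\|\int p(\cdot|x,\theta')\,d\nu(\theta')\Big)\,d\nu(\theta).$$

This rule looks only one trial ahead. How efficient is it in the long run?

The main theorem of Paninski (2005) states that $p_N$ is asymptotically normal with covariance $M^{-1}/N$, where $M$ has the largest determinant among all averages of the available Fisher matrices. Kujala (2016) observed that the proofs there are incomplete. He proved an almost sure version, valid for prior-almost every true parameter, which is the strongest published result we know for this rule. Related theorems concern rules that optimize a Fisher criterion at a point estimate (Pronzato, 2010; Freise, Gaffke, & Schwabe, 2021; Li & Zhao, 2024).

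Paninski and Kujala both take $\Theta$ compact. Near the truth they require a continuous prior density and a twice differentiable log likelihood whose gradient is bounded uniformly in $x$ and $y$. This excludes gaussian and Poisson outputs, response probabilities that reach zero, rectifying nonlinearities, and priors of unbounded support.

Our main result, theorem 1, allows all of these. Its conditions on the model and prior are implied by those of either earlier theorem. Its conclusion is averaged over the prior, which is a weaker mode of convergence than Kujala's. Theorem 2 gives convergence at almost every parameter, with a polynomial rate, under Hölder conditions that still allow unbounded and discontinuous scores. Corollary 1 compares the rule with all nonmyopic designs in bounded, uniformly identifiable models.

We do not expand the log likelihood of the data. The proof combines three inequalities:

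- A concentrated posterior with covariance $\Sigma$ admits a trial worth about $\frac12\operatorname{tr}(M\Sigma)$ nats or more.
- Its entropy is at most that of a gaussian with covariance $\Sigma$.
- No design can push the expected entropy appreciably below that of a gaussian with covariance $M^{-1}/N$.

The first two force the greedy rule down to the floor set by the third. The second must then be nearly an equality, so the posterior is nearly gaussian.

The floor is a localized form of an inequality of Efroimovich (1979), which we derive from the logarithmic Sobolev inequality as do Aras, Lee, Pananjady, and Courtade (2019). Proving normality through entropy is in the spirit of Barron (1986). Our consistency step adapts Kujala's use of a variance bound and a bound on total information. Lemma 2 combines mixtures over nets (Yang & Barron, 1999) with a familiar passage from Hellinger distance to relative entropy (cf. Wong & Shen, 1995).

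Section 2 states the results, section 3 applies them, and section 4 gives two negative examples. The proofs are in appendix A.

## 2 Results

The parameter, input, and output spaces are standard Borel. The function $p(y|x,\theta)$ is a jointly measurable density with respect to a $\sigma$-finite measure. A *sampler* is any rule, possibly randomized, for choosing $x_{t+1}$ given $D_t$. It is *information-maximizing* if

$$g_t\equiv I(p_t,x_{t+1})\ \ge\ (1-\epsilon_t)\sup_xI(p_t,x)$$

for a deterministic sequence $\epsilon_t\to0$. We write $P$ for the joint law of parameter and data, and $P_\theta$ for the law given $\theta$. The information in $n$ trials under a prior $\nu$ is $I_\nu(\theta;D_n)$. Put

$$\psi_x(\theta)=\sqrt{p(\cdot|x,\theta)}\in L^2,\qquad h_x(\theta,\theta')=\|\psi_x(\theta)-\psi_x(\theta')\|_2 .$$

Fix a Borel set $U\subset\Theta$ that is identified with a bounded open subset of $\mathbb R^d$, and a Borel set $R\subset U$. Let $\pi$ be the density of the absolutely continuous part of $p_0$ on $U$. The prior may also have a singular part, and $\Theta\setminus U$ need not be finite-dimensional. Our conditions are as follows.

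1. **Sublinear information.** For every $\eta>0$ there is a $p_0$-integrable function $\Lambda_\eta\ge0$ such that $I_\nu(\theta;D_n)\le\eta n+\int\Lambda_\eta\,d\nu$ for all $n$, all samplers, and all priors $\nu$.
2. **Bounded Fisher information.** There is a constant $L$ such that $h_x(\theta,\theta')\le L|\theta-\theta'|$ for all $x$ and all $\theta,\theta'\in U$.
3. **Separation.** For each $\theta\in R$ and $r>0$ there is a finite $S\subset X$ such that $\max_{x\in S}h_x(\theta,\theta')$ is bounded away from zero over all $\theta'\in\Theta$ outside $\{\theta'\in U:|\theta'-\theta|<r\}$.
4. **Nondegeneracy.** For almost every $\theta\in R$, the set $\mathcal C(\theta)$ defined next contains a nonsingular matrix.

By Rademacher's theorem for Hilbert-valued maps, each $\psi_x$ is differentiable almost everywhere on $U$. Its Fisher matrix is $I_\theta(x)=4(\langle\partial_i\psi_x,\partial_j\psi_x\rangle)_{ij}$. The exceptional set can depend on $x$. We therefore choose a countable $X_0\subset X$ such that the functions $\theta\mapsto I_\theta(x)$, $x\in X_0$, are $L^1(U)$-dense among all such functions.

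Let $\mathcal C(\theta)$ be the closed convex hull of $\{I_\theta(x):x\in X_0\}$. For every $x$ we have $I_\theta(x)\in\mathcal C(\theta)$ almost everywhere, so the choice of $X_0$ matters only on a null set. If each $I_\theta(x)$ is continuous in $\theta$, we use the hull over all of $X$, which agrees with this one almost everywhere. Set

$$M(\theta)=\operatorname{argmax}_{C\in\mathcal C(\theta)}\det C .$$

The maximizer is unique by strict concavity of $\log\det$. Its inverse is Paninski's $\sigma^2_{info}$.

Condition 1 is easy to verify.

**Lemma 1 (Sublinear information).** *Condition 1 holds in each of these cases.*

*(a) $\Theta$ is a compact metric space, and $\log p(y|x,\theta)$ is continuous in $\theta$ uniformly in $(x,y)$.*

*(b) $\Theta\subset\mathbb R^d$, and there is a measurable $L(\theta)\in[1,\infty]$ such that $h_x(\theta,\theta')\le L(\theta)|\theta-\theta'|$ for all $x,\theta,\theta'$ and $\int\log(L(\theta)+|\theta|)\,dp_0<\infty$.*

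Let $\mu_N$ be the coordinatewise median of $p_N(\cdot|U)$. Write $\|\cdot\|$ for variation distance, with any mass outside $U$ counted as error. Define

$$e_N(\theta)=E_\theta\big\|p_N-\mathcal N\big(\mu_N,M(\theta)^{-1}/N\big)\big\|.$$

Let $b_N(\theta)$ be the Prokhorov distance between $\mathcal N(0,M(\theta)^{-1})$ and the law of $\sqrt N(\mu_N-\theta)$ under $P_\theta$. Paninski's conclusion at $\theta$ is that these two errors vanish.

**Theorem 1 (Asymptotic normality).** *Under conditions 1 to 4, every information-maximizing sampler satisfies*

$$\int_R\big(e_N(\theta)+b_N(\theta)\big)\,\pi(\theta)\,d\theta\to0 .$$

**Theorem 2 (Rate of convergence).** *Assume the setting of lemma 1(b), with $\int\log^2(L(\theta)+|\theta|)\,dp_0<\infty$. Suppose that conditions 2 to 4 hold at every point of $U$, and that for some $\alpha\in(0,1]$:*

1. *On $U$, the prior has a positive $\alpha$-Hölder density.*
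2. *On $U$, the maps $\psi_x$ are differentiable in $L^2$, with derivatives that are $\alpha$-Hölder uniformly in $x$.*
3. *The sampler is information-maximizing with $\epsilon_t=O(t^{-\alpha})$.*

*Then there is $\gamma=\gamma(d,\alpha)>0$ such that, for almost every $\theta\in U$,*

$$e_N(\theta)=O(N^{-\gamma})\qquad\text{and}\qquad b_N(\theta)\to0 .$$

**Corollary 1 (Optimality among all samplers).** *Let $\Theta=U$, let the prior have a bounded density $\pi$, and assume condition 2. Suppose that $\max_{x\in S}h_x(\theta,\theta')\ge c|\theta-\theta'|$ on $U$, for some finite $S$ and some $c>0$. Then every information-maximizing sampler satisfies*

$$I_{p_0}(\theta;D_N)=\frac d2\log\frac N{2\pi e}+\int\pi(\theta)\log\frac{\sqrt{\det M(\theta)}}{\pi(\theta)}\,d\theta+o(1).$$

*The supremum of $I_{p_0}(\theta;D_N)$ over all samplers, including those designed for the horizon $N$, has the same expansion.*

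This is an adaptive counterpart of the formula of Clarke and Barron (1994). Kujala's expansion of the posterior entropy is pathwise and holds on a set of trials of density one. The corollary concerns the expected information and holds along all $N$.

We comment briefly on the assumptions. In the settings of Paninski and Kujala, condition 1 follows from lemma 1(a), and condition 2 from boundedness of the score. Condition 3 follows from identifiability and compactness, and condition 4 is unchanged. Condition 3 plays the role of the testing condition in the i.i.d. Bernstein–von Mises theorem (van der Vaart, 1998, theorem 10.1). Theorem 1 asks for no continuity of the Fisher matrices or of the prior density. It also asks for no compactness of $X$ and no uniformity in $x$ of the differentiability.

## 3 Applications

**3.1 Psychometric Model.** Let $\Theta=X=\mathbb R$ and $p(1|x,\theta)=\phi(x-\theta)$, where $\phi$ is nondecreasing and nonconstant and $\arcsin\sqrt\phi$ is Lipschitz. Take any prior density with $E\log(1+|\theta|)<\infty$. Lemma 1(b) applies. The input $x=\theta+t$, for any $t$ with $\phi'(t)>0$, gives separation. Theorem 1 therefore holds on every bounded interval, with

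$$M=\operatorname{ess\,sup}\frac{\phi'^2}{\phi(1-\phi)} .$$

This includes the truncated sine curve singled out by Paninski (2005, section 3.1). That curve reaches $0$ and $1$, so its log likelihood is not Lipschitz.

**3.2 Linear-Nonlinear Cascade Model.** Let $X$ be the unit sphere, and let $\Theta=\mathbb R^d$ carry a nonsingular gaussian prior. Let $y$ be Poisson with mean $f(x\cdot\theta)$, with no cutoff on the count. Then

$$h_x(\theta,\theta')\le\big|\sqrt{f(x\cdot\theta)}-\sqrt{f(x\cdot\theta')}\big|.$$

For $f=\exp$ we may take $L(\theta)=Ce^{|\theta|}$, and both theorems apply. For the rectifier $f(t)=f_0+\max(t,0)$ with $f_0>0$, theorem 1 applies, although some input has a kink at every parameter when $d\ge2$. In both cases the positive and negative coordinate vectors give conditions 3 and 4.

If instead $y=x\cdot\theta$ plus Laplace noise, the score is discontinuous, and theorem 2 applies with $\alpha=1/2$.

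## 4 Negative Examples

**4.1 An Exceptional Parameter.** Our theorems do not assert convergence at every parameter. Such an assertion is false even under the hypotheses of Paninski (2005).

Let $\Theta$ be the disjoint union of the cube $Q=[-1,1]^4$ and the segment $J=[-1,1]$, with uniform priors of masses $\delta$ and $1-\delta$. There are two inputs.

- Input 1 tosses four coins with head probabilities $(2+\theta_i)/4$. A point $s\in J$ behaves like $(s,0,0,0)$.
- Input 2 tosses one coin, with head probability $1/3$ on $Q$ and $2/3$ on $J$.

All of Paninski's hypotheses hold at $\theta_0=0\in Q$.

Suppose that only input 1 is used and that the truth is $\theta_0$. Let $S_i$ be the excess of heads over tails for coin $i$. The first coin cancels from the Bayes factor $O_N$ of $Q$ against $J$. Since $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$,

$$O_N\le\prod_{i=2}^4\int e^{S_iu/2-Nu^2/16}\,du\le CN^{-3/2}\exp\Big(\sum_{i=2}^4S_i^2/N\Big).$$

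By the law of the iterated logarithm, $NO_N\to0$ almost surely. The posterior variance $V_N$ of the first coin's parameter is positive and satisfies $NV_N\to4$ almost surely. Hence $\sup_NO_N/V_N$ is finite, and its law does not involve $\delta$.

Pinsker's inequality gives $I(p_N,1)\ge cV_N$, whereas

$$I(p_N,2)\le Cp_N(Q)\le C\delta O_N/(1-\delta).$$

For small $\delta$, with probability at least $1/2$, the exact maximizer therefore uses input 1 forever, and $p_N(Q)\to0$. The posterior is inconsistent at $\theta_0$. Theorem 1 still applies, with $U$ the interior of $Q$.

**4.2 Heavy Tails.** The logarithmic moment in lemma 1(b) cannot be replaced by a smaller power of the logarithm. Give $U=(0,1)$ uniform prior mass $1/2$. Split the integers $2,3,\dots$ into consecutive blocks $E_k$, $k\ge1$, of sizes $2^{2^{k+3}}$, and spread mass $2^{-k-1}$ uniformly on $E_k$.

Input $0$ returns a coin with head probability $(1+\theta)/3$ on $U$ and $0$ elsewhere. Input $k\ge1$ returns $\theta$ if $\theta\in E_k$, and a blank otherwise. The model is globally Lipschitz in Hellinger distance, conditions 2 to 4 hold, and $E\log^a(1+|\theta|)<\infty$ for every $0<a<1$.

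If $\theta\in U$, any unused input $k$ offers at least $4\log2$ nats, while input $0$ offers at most $\log2$. A sampler with $\epsilon_t\le1/2$ never uses input $0$, and $p_N(\cdot|U)$ stays uniform.

## 5 Directions

We have not shown that the conditions of theorem 1 alone give convergence at almost every parameter. We have also not optimized the exponent in theorem 2, and our proof gives a small one. Finally, the argument is tied to the entropy of the whole parameter. It would be useful to have a version that maximizes information about a function of $\theta$ in the presence of nuisance parameters.

## Appendix A: Proofs

**A.1 Preliminaries.** Rescale so that $\operatorname{diam}U\le1$. For $a\in\bar U$, put $\rho(\theta,a)=|\theta-a|$ if $\theta\in U$ and $\rho(\theta,a)=1$ otherwise. We write $H$ for differential entropy, $H_2$ for binary entropy, $|F|$ for Lebesgue measure, and $p_t^F=p_t(\cdot|F)$.

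Under any sampler, $D_n$ has density $\Psi_n(\theta)^2=\prod_{t\le n}p(y_t|x_t,\theta)$ with respect to a $\sigma$-finite measure that does not depend on $\theta$. Since $\langle\psi_x(\theta),\psi_x(\theta')\rangle=1-h_x^2/2$, induction gives

$$\|\Psi_n(\theta)-\Psi_n(\theta')\|_2^2=\sum_{t<n}\int\Psi_t(\theta)\Psi_t(\theta')\,h^2_{x_{t+1}}(\theta,\theta')\le n\sup_xh_x^2(\theta,\theta'),\tag{A.1}$$

where the integral is over $(D_t,x_{t+1})$. Thus $\Psi_n$ is Lipschitz on $U$. In any fixed linear coordinates, its Fisher matrix $J_n$ satisfies

$$\operatorname{tr}J_n(\theta)\le n\max_{C\in\mathcal C(\theta)}\operatorname{tr}C\qquad\text{for almost every }\theta\in U.\tag{A.2}$$

To see this, let $\theta'$ differ from $\theta$ by $1/k$ in coordinate $i$. Multiply the identity in A.1 by $4k^2$ and sum over $i$. Since $k^2h_x^2\le L^2$, replacing $\Psi_t(\theta')$ by $\Psi_t(\theta)$ changes the result by $o(1)$ as $k\to\infty$. For each $x$ and almost every $\theta$, the sum of the terms $4k^2h_x^2$ tends to $\operatorname{tr}I_\theta(x)\le\max_{\mathcal C(\theta)}\operatorname{tr}C$. Fubini's theorem and the reverse Fatou lemma give A.2.

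Comparing marginal distribution functions gives a fact about medians:

$$\min\big(1,\sqrt N|\mu_N-a|\big)\le C\,\big\|p_N-\mathcal N\big(a,(NA)^{-1}\big)\big\|,\tag{A.3}$$

where $C$ depends only on $d$ and $\|A^{-1}\|$.

**A.2 The Information Available in $n$ Trials.**

**Lemma 2.** *Suppose that the parameter ranges over a Borel subset of $\mathbb R^d$ on which $h_x(\theta,\theta')\le L(\theta)|\theta-\theta'|$, with $L(\theta)\ge1$. For every sampler, prior $\nu$, and $a\in\mathbb R^d$,*

$$I_\nu(\theta;D_n)\le C_d\int\big[1+\log L(\theta)+\log(1+\sqrt n|\theta-a|)\big]\,d\nu.$$

*If the set and $L$ are bounded, then also $I_\nu(\theta;D_n)\le\frac d2\log n+C$.*

*Proof.* Let $k$ be the probability density proportional to

$$n^{d/2}(1+\sqrt n|\theta-a|)^{-d-1}.\tag{A.4}$$

For each $j\ge0$, partition $\mathbb R^d$ into cubes of diameter $2^{-j}/\sqrt n$. Choose a parameter $\theta_Q$ in each cube $Q$ that contains one. Define the subprobability density

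$$q=\sum_j2^{-j-1}\sum_Qk(Q)\,\Psi_n(\theta_Q)^2 .$$

Then $I_\nu(\theta;D_n)\le\int E_\theta\log(\Psi_n(\theta)^2/q)\,d\nu$.

Fix $\theta$, and let $Q$ be its cube at level $j$. We have $q\ge w_j\Psi_n(\theta_Q)^2$, with

$$w_j=c_d\,2^{-j(d+1)}(1+\sqrt n|\theta-a|)^{-d-1}.$$

On the event $\Psi_n(\theta)^2/q>4/w_j$, it follows that $\Psi_n(\theta)\le2(\Psi_n(\theta)-\Psi_n(\theta_Q))$. By A.1, this event has $P_\theta$-probability at most $4L(\theta)^24^{-j}$. Therefore

$$E_\theta\log\frac{\Psi_n(\theta)^2}{q}\le\log\frac4{w_0}+(d+1)\log2\sum_{j\ge0}\min\big(1,4L(\theta)^24^{-j}\big).$$

The sum is at most $C(1+\log L(\theta))$, which proves the first bound. For the second, take $k$ uniform on the unit neighborhood of the parameter set, so that $w_0=cn^{-d/2}$. ∎

*Proof of lemma 1.* For (a), partition $\Theta$ into $K$ cells on each of which the log likelihood oscillates by at most $\eta$. The cell index carries at most $\log K$ nats. Given the cell, each trial carries at most $\eta$ nats. For (b), use lemma 2 with $a=0$, together with $C\log n\le\eta n+C_\eta$. ∎

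Now assume conditions 1 and 2, and condition on whether $\theta\in U$. Apply lemma 2 on $U$ and condition 1 off $U$. For all $\nu$, all $a\in\bar U$, and all $\eta>0$, this gives

$$I_\nu(\theta;D_n)\le\int\big[C+\Lambda_\eta+C\sqrt n\,\rho(\theta,a)+\eta n\,\rho(\theta,a)^2\big]\,d\nu,\tag{A.5}$$

with $C$ independent of $\eta$. These bounds also apply to the trials following any given history.

**A.3 Concentration.** Suppose that a finite set of inputs works in condition 3 at $\theta$ with radius $r$. By condition 2, it works at all nearby points with radius $2r$. By the Lindelöf property we may therefore enlarge $X_0=\{x^1,x^2,\dots\}$ so that it supplies all the sets needed in condition 3. Put

$$\bar\psi=(2^{-j/2}\psi_{x^j})_j,\qquad\bar h(\theta,\theta')=\|\bar\psi(\theta)-\bar\psi(\theta')\|_2 .$$

For almost every $\theta\in R$ there is $c>0$ such that

$$\bar h(\theta,\theta')\ge c\,\rho(\theta',\theta)\qquad\text{for all }\theta'\in\Theta.\tag{A.6}$$

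Near $\theta$ this follows from condition 4 and differentiability of finitely many $\psi_x$. Away from $\theta$ it is condition 3. For fixed $c$, the points satisfying A.6 form a relatively closed subset of $U$.

Relative entropy dominates squared Hellinger distance, so $I(\nu,x)\ge\frac12\iint h_x^2\,d\nu\,d\nu$. Once $\epsilon_t\le1/2$, an information-maximizing sampler thus has

$$g_t\ge W_t/4,\qquad W_t=\iint\bar h^2\,dp_t\,dp_t .$$

The quantity $W_t$ is twice the posterior variance of $\bar\psi(\theta)$, so $EW_t$ is nonincreasing. Summing over $n/2\le t<n$ gives, for large $n$,

$$EW_n\le C\,I_{p_0}(\theta;D_n)/n.\tag{A.7}$$

The right side tends to zero by condition 1. Hence $\bar\psi(\theta)$ is almost surely a function of the infinite data sequence.

**Lemma 3.** *Let the sampler be information-maximizing. Suppose that A.6 holds, with a single $c$, for all $\theta$ in a Borel set $F\subset U$.*

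*(a) If $F$ is compact, then $p_t(F)\to1_F(\theta)$ almost surely.*

*(b) Fix $t_0\ge1$ such that $\epsilon_t\le1/2$ for $t\ge t_0$, and let $\Omega_n=\{p_t(F)\ge1/2\text{ for }t_0\le t\le n\}$. There are $D_n$-measurable points $a_n\in\bar U$ such that*

$$\sup_n\ n\,E[\rho(\theta,a_n)^2;\Omega_n]<\infty .$$

*Proof.* (a) By A.6, $\theta\in F$ exactly when $\bar\psi(\theta)$ lies in the compact set $\bar\psi(F)$. Apply Lévy's zero-one law.

(b) Let $V_t=\min_{a\in\bar U}\int\rho(\theta,a)^2dp_t$, attained at $a_t$. As a minimum of martingales, $V_t$ is a supermartingale. The events $\Omega_t$ decrease, so $v_t=E[V_t;\Omega_t]$ is nonincreasing.

By A.6, $W_t\ge c^2p_t(F)V_t$. Hence $g_t\ge c^2V_t/8$ on $\Omega_t$. For $n\ge t_0$, apply A.5 given $D_n$, with $a=a_n$:

$$\frac{c^2}8\,n\,v_{2n}\le\sum_{t=n}^{2n-1}E[g_t;\Omega_n]\le C_\eta+C\sqrt{nv_n}+\eta\,nv_n .$$

With $\eta=c^2/32$ and $y_n=nv_n$, this reads $y_{2n}\le C+C\sqrt{y_n}+y_n/2$. So $y_n$ is bounded along $n=2^kt_0$. By monotonicity of $v_n$, it is bounded for all $n$. ∎

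**A.4 The Gain from One Trial.** In sections A.4 to A.6, $A$ is a positive definite matrix and $m$ bounds $L$, $\|A\|$, and $\|A^{-1}\|$. Constants $C$ depend only on $d$ and $m$.

Regard a finitely supported distribution on $X$ as a single experiment with outcome $(x,y)$ and root density $\psi$. Suppose that $\psi$ has derivative $\dot\psi$ at $\theta_*\in U$. Since $\psi\ge0$, the derivative vanishes almost everywhere on $\{\psi(\theta_*)=0\}$. The score $\ell=2\dot\psi/\psi(\theta_*)$ therefore has second moment matrix equal to the Fisher matrix. For $B\ge1$, let

$$J_B=E_{\theta_*}[\ell\ell^T;|\ell|\le B].$$

**Lemma 4.** *Let $\theta_*\in F\subset U$ and $\operatorname{diam}F\le r$. Suppose that*

$$\|\psi(\theta)-\psi(\theta')-\dot\psi\,(\theta-\theta')\|_2\le\kappa|\theta-\theta'|\qquad\text{for }\theta,\theta'\in F.$$

*Put $\eta=\|J_B-A\|+B\kappa+B^2r$. Every probability $\nu$ on $F$ satisfies*

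$$\sup_xI(\nu,x)\ge\tfrac12(1-C\eta)\operatorname{tr}(A\operatorname{Cov}\nu).$$

*Proof.* We may assume $\eta\le1$. Let $T=\ell\,1_{|\ell|\le B}$, $\tau(\theta)=E_\theta T$, and $\Delta=\theta-\theta'$. Write

$$\tau(\theta)-\tau(\theta')=\int T\,(\psi(\theta)-\psi(\theta'))(\psi(\theta)+\psi(\theta')).$$

Replace the two factors by $\dot\psi\Delta$ and $2\psi(\theta_*)$. Cauchy–Schwarz gives, on $F$,

$$|\tau(\theta)-\tau(\theta')-J_B\Delta|\le2B(\kappa+L^2r)|\Delta|.$$

Similarly, $\|E_\theta TT^T-J_B\|\le2B^2Lr$.

Mutual information is at least $Ef-\tilde E(e^f-1)$ for every bounded $f$, where $\tilde E$ refers to the product of the marginals (Nguyen, Wainwright, & Jordan, 2010). Take $f=(\theta-\bar\theta)\cdot T$, with $\bar\theta$ the mean of $\nu$, and let $s=\operatorname{tr}(A\operatorname{Cov}\nu)$. Then

$$Ef=\tfrac12\iint\Delta\cdot(\tau(\theta)-\tau(\theta'))\,d\nu\,d\nu\ge(1-C\eta)s .$$

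Also $\tilde Ef=0$ and $|f|\le Br\le\eta$. Hence

$$\tilde E(e^f-1)\le\tfrac12(1+\eta)\tilde Ef^2\le\tfrac12(1+C\eta)s .$$

Finally, the information in the randomized experiment is an average of values $I(\nu,x)$. ∎

**A.5 The Entropy Floor.** Let $F\subset U$ be compact, with $|F|>0$ and $p_0(F)>0$, and suppose that the prior on $F$ has density $\pi$. Let $\Omega$ be an event determined by $D_n$, where $n\le N$. For $0<\epsilon\le1/16$, consider these conditions:

(i) $\|M(\theta)-A\|\le\epsilon$ almost everywhere on $F$.

(ii) There is a Lipschitz function $w$, compactly supported in $U$, with $1_F\le w\le1$, $\int w^2\le(1+\epsilon)|F|$, and $\int|\nabla w|^2\le\epsilon N|F|$.

(iii) $|F|\sup_F\pi\le(1+\epsilon)P(\theta\in F,\Omega)$.

Write $P'=P(\cdot\,|\,\theta\in F,\Omega)$, and use primes for quantities computed under $P'$.

**Lemma 5.** *Under (i) to (iii), every sampler satisfies*

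$$H'(\theta|D_N)\ge\tfrac12\log\det\big(2\pi e(NA)^{-1}\big)-C\epsilon\log(1/\epsilon).$$

*Proof.* Change coordinates so that $A$ is the identity. Optimality of $M$ gives $\operatorname{tr}(M^{-1}K)\le d$ for every $K\in\mathcal C(\theta)$ (Kiefer & Wolfowitz, 1960). By (i) and A.2, $\operatorname{tr}J_N\le Nd(1+C\epsilon)$ almost everywhere on $F$. Elsewhere on $U$, $\operatorname{tr}J_N\le CN$.

We compare $P'$ with a law $Q$ that has a smooth prior and one extra observation. Under $Q$, draw $\theta$ from the density $w^2/\int w^2$ and run the same sampler. Also observe $Z=\theta+\xi$, where $\xi\sim\mathcal N(0,\mathrm{Id}/(\epsilon N))$ is independent of $(\theta,D_N)$.

The root density $\Phi$ of $Q$ is the product of $w/\|w\|_2$, $\Psi_N(\theta)$, and a gaussian root density. It is a compactly supported Lipschitz function of $\theta$ with values in $L^2$. So $\Phi(\cdot,D_N,Z)$ has a square-integrable weak gradient for almost every $(D_N,Z)$. The last two factors have unit norm, so the cross terms in the squared gradient vanish. By (ii),

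$$\mathcal J\equiv4\int|\nabla_\theta\Phi|^2=\frac{4\int|\nabla w|^2+\int w^2\operatorname{tr}J_N}{\int w^2}+d\epsilon N\le Nd(1+C\epsilon).$$

The Euclidean logarithmic Sobolev inequality (Stam, 1959; Gross, 1975) states that a compactly supported density $q$ whose root has a square-integrable weak gradient satisfies

$$H(q)\ge\frac d2\log\frac{2\pi e\,d}{4\int|\nabla\sqrt q|^2}.$$

Apply it to each conditional density of $\theta$ and use Jensen's inequality. With $\beta=\frac d2\log(2\pi e/N)$, we get

$$H_Q(\theta|D_N,Z)\ge\tfrac d2\log(2\pi e\,d/\mathcal J)\ge\beta-C\epsilon .$$

Adjoin the same independent noise $\xi$ to $P'$. By (ii) and (iii), $\lambda P'\le Q$ for $\lambda=(1+\epsilon)^{-2}$. Thus $Q=\lambda P'+(1-\lambda)Q'$ for a probability $Q'$.

Under $Q'$ the noise $\xi$ still has its gaussian law, so

$$H_{Q'}(\theta|D_N,Z)\le H(\xi)=\beta+\tfrac d2\log(1/\epsilon).$$

Revealing the mixture component lowers entropy by at most $H_2(\lambda)$. Therefore

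$$\beta-C\epsilon\le H_2(\lambda)+\lambda H'(\theta|D_N)+(1-\lambda)\big(\beta+\tfrac d2\log(1/\epsilon)\big).$$

Rearranging proves the lemma. ∎

**A.6 Normality on a Small Set.** Let $I^c$ be the information about $\theta$ in trials $n+1,\dots,N$, given the observed $D_n$ and the event $\theta\notin F$. We add three conditions:

(iv) $1\le n\le\epsilon N$, and $\epsilon_t\le\epsilon$ for $t\ge n$.

(v) $\sup_xI(\nu,x)\ge\frac12(1-\epsilon)\operatorname{tr}(A\operatorname{Cov}\nu)$ for every probability $\nu$ on $F$.

(vi) $E\big[H_2(p_n(F))+p_n(F^c)(1+I^c);\Omega\big]\le\epsilon\,P(\theta\in F,\Omega)$.

Condition (vi) limits the information that the sampler can gain by attending to parameters outside $F$. Put $\pi_F=\pi1_F/p_0(F)$, and define

$$\chi_N(\theta,\omega)=\big|E_\theta e^{i\sqrt N\omega\cdot(\mu_N-\theta)}-e^{-\omega^TM(\theta)^{-1}\omega/2}\big|,$$

$$\tau_N=\sup_{|v|\le m|\omega|/\sqrt N}\|\pi_F(\cdot+v)-\pi_F\|_1 .$$

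**Lemma 6.** *Assume (i) to (vi) for an information-maximizing sampler, and let $\delta=\epsilon^{1/6}$. There is an absolute constant $c_0>0$ such that*

$$\int e_N\,\pi_F\le C\delta,\qquad\int\chi_N(\cdot,\omega)\,\pi_F\le C_\omega(\delta+\tau_N)^{c_0},$$

*where $C_\omega$ depends only on $d$, $m$, and $\omega$. Moreover, for $u>0$,*

$$P\big(\sqrt N|\mu_N-\theta|>u\,\big|\,\theta\in F\big)\le C\delta+Ce^{-u^2/C}.$$

*Proof.* Change coordinates so that $A$ is the identity. For $t\ge n$, the law of $\theta$ given $D_t$ under $P'$ is $p_t^F$. Put

$$u_t=H'(\theta|D_t),\qquad s_t=E'\operatorname{tr}\operatorname{Cov}p_t^F .$$

Both sequences are nonincreasing. By lemma 5, $u_t$ is finite for $n\le t\le N$.

*Step 1: The entropy falls at the optimal speed.* By the chain rule, $g_t$ is the sum of three terms: the information about $1_F(\theta)$, the term $p_t(F^c)I(p_t^{F^c},x_{t+1})$, and the term $p_t(F)I(p_t^F,x_{t+1})$.

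Integrate over $\Omega$ and divide by $P(\theta\in F,\Omega)$. The third term becomes $u_t-u_{t+1}$. Call the contribution of the first two $r_t\ge0$. Summing over trials and using (vi) gives $\sum_{t=n}^{N-1}r_t\le\epsilon$.

For every $x$, the same chain rule gives $I(p_t,x)\ge p_t(F)I(p_t^F,x)$. By (iv) and (v),

$$u_t-u_{t+1}+r_t\ge\tfrac12(1-2\epsilon)s_t.\tag{A.8}$$

The gaussian maximum entropy bound gives $u_t\le\frac d2\log(2\pi e\,s_t/d)$. Define

$$z_t=2\pi e\,\exp\Big(-\frac2d\Big(u_t-\sum_{j=n}^{t-1}r_j\Big)\Big).$$

Then $s_t\ge d/z_t$, and A.8 yields

$$z_{t+1}\ge z_te^{(1-2\epsilon)/z_t}\ge z_t+1-2\epsilon .$$

Hence $z_t\ge(1-2\epsilon)(t-n)$. Since $n\le\epsilon N$,

$$u_t\le\tfrac d2\log(2\pi e/t)+C\epsilon\qquad\text{for }N/2\le t\le N.\tag{A.9}$$

*Step 2: The variance is optimal.* Let $k=\lceil\sqrt\epsilon N\rceil$, so that $\sqrt\epsilon\le k/N\le2\sqrt\epsilon\le1/2$. Sum A.8 over $N-k\le t<N$. Use $s_t\ge s_N$, the bound A.9 at time $N-k$, and lemma 5 at time $N$:

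$$\tfrac12(1-2\epsilon)\,k\,s_N\le\frac d2\log\frac N{N-k}+C\epsilon\log(1/\epsilon).$$

It follows that $Ns_N\le d+C\sqrt\epsilon\log(1/\epsilon)$.

*Step 3: The posterior is gaussian.* Let $a$ be the mean of $p_N^F$. By step 2 and lemma 5,

$$E'D_{KL}\big(p_N^F\,\big\|\,\mathcal N(a,\mathrm{Id}/N)\big)=-u_N+\frac d2\log\frac{2\pi}N+\frac{Ns_N}2\le C\epsilon^{1/3}.$$

Pinsker's inequality bounds the mean variation distance by $C\delta$. Also, by (vi),

$$E'p_N(F^c)\le\frac{E[p_n(F^c);\Omega]}{P(\theta\in F,\Omega)}\le\epsilon .$$

Using A.3, we find that both $p_N$ and $p_N^F$ are within $C\delta$ of $\mathcal N(\mu_N,\mathrm{Id}/N)$ in $P'$-mean. By (iii), $P'$ is within $\epsilon$ of $P(\cdot|\theta\in F)$. By (i), replacing $A$ by $M(\theta)$ costs $C\epsilon$. This proves the bound on $e_N$.

Let $\varphi_N$ be the density of $\mathcal N(0,\mathrm{Id}/N)$, and let $\sigma$ be the law of $\mu_N$ under $P'$. We have also shown that

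$$\big\|\pi_F(\theta)\,d\theta\,P_\theta(\mu_N\in da)-\sigma(da)\,\varphi_N(\theta-a)\,d\theta\big\|\le C\delta.\tag{A.10}$$

This gives the tail bound.

*Step 4: The center is gaussian.* Consider the entire, $L^1$-valued function

$$G(\zeta)=(\sigma*\varphi_N)(\,\cdot+\zeta\omega/\sqrt N)-\sigma*\varphi_N .$$

For $|\zeta|\le2$ we have $\|G(\zeta)\|_1\le2e^{2|\omega|^2}$. By A.10, $\|\sigma*\varphi_N-\pi_F\|_1\le C\delta$. So $\|G(\zeta)\|_1\le C\delta+\tau_N$ for real $\zeta\in[-1,1]$.

The function $\log\|G\|_1$ is subharmonic. Let $c_0$ be the harmonic measure at $i$ of the slit $[-1,1]$ in the disk of radius 2. The maximum principle gives

$$\|G(i)\|_1\le C_\omega(\delta+\tau_N)^{c_0}.$$

On the other hand,

$$(\sigma*\varphi_N)(\theta+i\omega/\sqrt N)=e^{|\omega|^2/2}\int e^{i\sqrt N\omega\cdot(a-\theta)}\varphi_N(\theta-a)\,\sigma(da).$$

By A.10, the last integral is within $C\delta$ in $L^1(d\theta)$ of $\pi_F(\theta)E_\theta e^{i\sqrt N\omega\cdot(\mu_N-\theta)}$. Together with (i), this proves the bound on $\chi_N$. ∎

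**A.7 Proof of Theorem 1.** Fix $\eta_0>0$. By the theorems of Lusin and Egorov, there are $m<\infty$ and a compact set $K\subset R\cap\{\pi>0\}$ with these properties:

- $K$ carries no singular prior mass, and $\int_{R\setminus K}\pi\le\eta_0$.
- On $K$, the quantities $L$, $\|M\|$, and $\|M^{-1}\|$ are at most $m$, and A.6 holds with $c=1/m$.
- The restrictions to $K$ of $\pi$, of $M$, and of each $\dot\psi_x$ with $x\in X_0$ are continuous.
- For each $x\in X_0$, the remainder in the differentiation of $\psi_x$ is small uniformly over base points in $K$.

Now fix a small $\epsilon$. For $\theta_*\in K$, take $A=M(\theta_*)$. Choose a finitely supported design on $X_0$ whose Fisher matrix at $\theta_*$ is close to $A$. Then choose $B$ so that $J_B$ is close to $A$.

Let $F$ be the intersection of $K$ with the closed ball of radius $r$ about $\theta_*$. As $r\to0$, the remainder $\kappa$ in lemma 4 tends to zero. For all small $r$, therefore, $F$ satisfies (i), (v), and

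$$\sup_F\pi\le(1+\epsilon/3)\inf_F\pi .$$

By Vitali's covering theorem, finitely many disjoint such sets, each of positive measure, cover $K$ except for prior mass $\eta_0$.

Fix one of these sets $F$, and put $n=\lfloor\epsilon N\rfloor$. Conditions (ii) and (iv) hold for large $N$, with $w$ a fixed cutoff function. By lemma 3(a), we can choose $t_0$ so that $P(\Omega_n|\theta\in F)\ge(1+\epsilon/3)^{-1}$ for all $n$. Then (iii) holds with $\Omega=\Omega_n$.

It remains to check (vi). By lemma 3(a), both $EH_2(p_n(F))$ and $P(\theta\notin F,\Omega_n)$ tend to zero. Put $\rho=\rho(\theta,a_n)$. By A.5,

$$E[p_n(F^c)(1+I^c);\Omega_n]\le E\big[C+\Lambda_\eta+C\sqrt N\rho+\eta N\rho^2;\ \theta\notin F,\ \Omega_n\big].$$

Lemma 3(b) bounds $NE[\rho^2;\Omega_n]$ by a constant $C_{F,\epsilon}$ that does not depend on $N$ or $\eta$. The first three terms tend to zero, by integrability of $\Lambda_\eta$ and by Cauchy–Schwarz. The last is at most $\eta C_{F,\epsilon}$. Since $\eta$ is arbitrary, the left side tends to zero, and (vi) holds for large $N$.

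Apply lemma 6, noting that $\tau_N\to0$, and sum over the sets $F$:

$$\limsup_N\int_Re_N\,\pi\le C\epsilon^{1/6}+2\eta_0,\qquad\limsup_N\int_R\chi_N(\cdot,\omega)\,\pi\le C_\omega\epsilon^{c_0/6}+4\eta_0 .$$

The constants do not depend on $\epsilon$. Let $\epsilon\to0$ and then $\eta_0\to0$. Both integrals tend to zero.

Now integrate the second over $\omega$ against a gaussian. Every subsequence has a further subsequence along which $\chi_N(\theta,\omega)\to0$ for almost every $(\theta,\omega)$ with $\theta\in R$ and $\pi(\theta)>0$. Almost everywhere convergence of characteristic functions to a characteristic function implies weak convergence. Hence $\int_Rb_N\pi\to0$. ∎

**A.8 Proof of Theorem 2.** It suffices to work on a small closed cube $Q$ about an arbitrary point of $U$. Constants may now depend on $Q$ and on the model.

The sets $\mathcal C(\theta)$ are $\alpha$-Hölder in Hausdorff distance. Thus $M$ and $M^{-1}$ are bounded on $Q$. Moreover, $M$ is $\alpha/2$-Hölder there. Indeed, choose $K\in\mathcal C(\theta)$ within $C|\theta-\theta'|^\alpha$ of $M(\theta')$. Its log determinant is within $C|\theta-\theta'|^\alpha$ of the maximum over $\mathcal C(\theta)$. Strong concavity then gives $\|K-M(\theta)\|^2\le C|\theta-\theta'|^\alpha$.

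If $Q$ is small, A.6 holds on $Q$ with a single $c$. For nearby $\theta'$ this follows from continuity of the derivatives. For the other $\theta'$ it follows from separation at the center of $Q$.

*Checking the conditions of lemma 6.* Tile $Q$ by closed cubes $F$ of side $r\asymp N^{-1/(10d+10)}$. On each, let $A=M(\theta_*)$, where $\theta_*$ is the center. Take

$$n=\lfloor rN\rfloor,\qquad\Omega=\{p_n(F)\ge1/2\},\qquad\epsilon=C_1r^{\alpha^2/2},$$

with $C_1$ large. Conditions (i) and (iv) hold for large $N$. A cutoff with a boundary layer of width $r^2$ has $\int w^2\le(1+Cr)|F|$ and $\int|\nabla w|^2\le Cr^{-3}|F|$. This gives (ii).

For (v), choose a finitely supported design whose Fisher matrix at $\theta_*$ is within $r$ of $A$. Then $\kappa\le Cr^\alpha$. The root density $\psi$ is nonnegative at the two points obtained by moving coordinate $i$ of $\theta_*$ by $\pm s$. It follows that

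$$\big\|\big(s|\partial_i\psi(\theta_*)|-\psi(\theta_*)\big)_+\big\|_2\le Cs^{1+\alpha}.$$

On $\{|\ell_i|>4/s\}$, the function inside the norm is at least $s|\partial_i\psi(\theta_*)|/2$. Hence $E_{\theta_*}[\ell_i^2;|\ell_i|>4/s]\le Cs^{2\alpha}$, and so $\|J_B-A\|\le r+CB^{-2\alpha}$. Lemma 4 with $B=r^{-\alpha/4}$ gives (v).

By lemma 2 and A.7, $EW_n\le C(\log n)/n$. Let $\theta'$ be a second, conditionally independent draw from $p_n$. Consider separately the case in which $\theta$ lies within $N^{-1/4}$ of the boundary of $F$, and use A.6 otherwise. This gives

$$q\equiv E[p_n(F)p_n(F^c)]=P(\theta\in F,\theta'\notin F)\le CN^{-1/4}+CN^{1/2}EW_n\le CN^{-1/4}.$$

The symmetric difference of $\Omega$ and $\{\theta\in F\}$ has probability at most $2q$, and $EH_2(p_n(F))\le C\sqrt q$. By lemma 2 with $a=0$, Cauchy–Schwarz, and the second logarithmic moment, the left side of (vi) is at most $CN^{-1/8}\log N$. This is $o(r^{d+1})$, while $p_0(F)\asymp r^d$. Together with the Hölder continuity of $\pi$, these estimates give (iii) and (vi).

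Also $\tau_N\le C_\omega(N^{-\alpha/2}+r^{-1}N^{-1/2})$. Sum lemma 6 over the cubes. For some $\gamma_0=\gamma_0(d,\alpha)>0$,

$$\int_Q\Big[e_N(\theta)+P_\theta\big(\sqrt N|\mu_N-\theta|>\log N\big)+\chi_N(\theta,\omega)\Big]\pi(\theta)\,d\theta\le C_\omega N^{-\gamma_0}.$$

*Passing to almost every parameter.* Let $N_k=\lceil k^{4/\gamma_0}\rceil$. These bounds, multiplied by $k^2$, are summable along $N_k$. For almost every $\theta\in Q$, the first two terms of the integrand are therefore $O(k^{-2})$ along $N_k$. By Fubini's theorem, also $b_{N_k}(\theta)\to0$ for almost every $\theta$.

Fix such a $\theta$. Now let $n=N_k\le N<N_{k+1}$, so that $N-n=O(n/k)$. Under $P_\theta$, the expected mass of $p_n$ outside the ball of radius $2(\log n)/\sqrt n$ about $\theta$ is $O(k^{-2})$. For $\theta'$ in this ball, A.1 shows that the laws of the next $N-n$ trials under $\theta'$ and $\theta$ differ by $O(k^{-1/2}\log k)$.

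Given $D_n$, the Bayesian joint law of the parameter and these trials is thus within some $\Delta$ of $p_n\otimes P_\theta(\cdot|D_n)$, where $E_\theta\Delta=O(k^{-1/3})$. If two joint laws differ by $\Delta$, their conditional laws differ by at most $2\Delta$ on average under either marginal. Hence

$$E_\theta\|p_N-p_n\|=O(k^{-1/3}).$$

By A.3, $E_\theta\min(1,\sqrt n|\mu_N-\mu_n|)=O(k^{-1/3})$ as well. It follows that $e_N(\theta)=O(N^{-\gamma_0/12})$ and $b_N(\theta)\to0$. ∎

**A.9 Proof of Corollary 1.** Conditions 1 to 4 hold with $R=U$, and $M$ and $M^{-1}$ are essentially bounded. We may assume $S\subset X_0$, so that A.6 holds on all of $U$ with a single $c$. Since $I_{p_0}(\theta;D_N)=H(\pi)-H(\theta|D_N)$, we must compare $H(\theta|D_N)$ with

$$\beta_N=\tfrac12E\log\det\big(2\pi e\,(NM(\theta))^{-1}\big).$$

*Lower bound for every sampler.* Use the sets $F$ of section A.7, with $\Omega$ the sure event. Let the uncovered set $Z$ have prior mass $\eta$. Conditioning on the set that contains $\theta$ can only lower the entropy. Lemma 5 applies on each $F$. If $\eta>0$, lemma 2 gives

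$$H(\theta|D_N,\theta\in Z)\ge\log(\eta/\sup\pi)-\tfrac d2\log N-C .$$

For large $N$, uniformly over samplers, we obtain

$$H(\theta|D_N)\ge\beta_N-C\epsilon\log(1/\epsilon)-C\eta\,(1+\log(1/\eta)).$$

Both $\epsilon$ and $\eta$ can be made arbitrarily small.

*Upper bound for an information-maximizing sampler.* Lemma 3(b) with $F=U$ gives $NE|\theta-a_N|^2\le C$. Since $\bar\psi$ is injective, $\theta$ is a function of the data sequence. So $\hat M_N=\int M\,dp_N\to M(\theta)$ almost surely.

Fix $\eta\in(0,1)$. Let $q$ be the mixture of $\mathcal N(\mu_N,(N\hat M_N)^{-1})$, with weight $1-\eta$, and the density A.4 for $n=N$ and $a=a_N$, with weight $\eta$. Then $H(\theta|D_N)\le-E\log q(\theta)$. The quantity

$$-\log q(\theta)-\tfrac12\log\det\big(2\pi(N\hat M_N)^{-1}\big)$$

is at most the smaller of

$$\tfrac N2(\theta-\mu_N)^T\hat M_N(\theta-\mu_N)-\log(1-\eta)\qquad\text{and}\qquad C_\eta+(d+1)\log\big(1+\sqrt N|\theta-a_N|\big).$$

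By theorem 1, the first converges in law to $\chi_d^2/2-\log(1-\eta)$. The second is uniformly integrable. The expectation of their minimum therefore has upper limit at most $d/2-\log(1-\eta)$. Thus

$$\limsup_N\big(H(\theta|D_N)-\beta_N\big)\le-\log(1-\eta).$$

Let $\eta\to0$. ∎
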